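\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\I{\iota}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Sp{\mathbb{S}^2}
\newcommand\F{\mathcal{F}}
\newcommand\ol[1]{\overline{#1}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title[Blind ptychography with partially coherent beams]{Uniqueness results for blind ptychography of thick, isolated specimens with partially coherent beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a thick specimen and an unknown, partially coherent beam from the far-field intensities recorded while the beam is scanned. The specimen is non-zero and compactly supported, and may scatter arbitrarily strongly. The beam may have infinitely many modes. In the multislice model, we prove that a planar scan determines the number of slices, their depths, their transmission functions and the mutual intensity of the beam, up to a common translation, in two cases: the beam leaves a pinhole upstream of the specimen, or it is band-limited and has some coherence between distant points of its aperture. For the three-dimensional Helmholtz equation, we prove that a three-dimensional scan determines the medium and the beam up to a translation, provided the beam has a hard circular aperture on which its mutual intensity is continuous. None of these results assumes that the specimen is generic. For beams with neither a pinhole nor an aperture, we show that uniqueness can fail even for one slice.
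\end{abstract}

\maketitle

\section{Introduction}

In ptychography, a beam is moved across a specimen and a diffraction pattern is recorded at each position. The multislice model describes the specimen as a \emph{stack} $X=(z_j,v_j)_{j=1}^K$ of $K\ge1$ slices. The $j$th slice lies at depth $z_j$, where $z_1<\dots<z_K$, and multiplies the wave by $t_j=1+v_j$. We always assume that each $v_j\in L^\infty(\R^d)$ is non-zero and compactly supported. Here $d\geq1$, and $d=2$ is the physical case. Between slices the wave evolves by the Fresnel propagator $U_z$, the Fourier multiplier $e^{-\I zk^2}$, where $k^2=k\cdot k$. The stack therefore acts by
\[
S=(1+U_{-z_K}v_KU_{z_K})\cdots(1+U_{-z_1}v_1U_{z_1}).
\]
A \emph{beam} is an incoherent mixture of finitely or countably many modes $w_n\in L^2(\R^d)$ with $0<\sum_n\|w_n\|^2<\infty$. The intensity at detector point $m$ and scan position $r$ is
\begin{equation}\label{eq.data}
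I(m,r)=\sum_n\big|\F[S\,T_rw_n](m)\big|^2,\qquad m,r\in\R^d,
\end{equation}
where $T_rw(x)=w(x-r)$ and $\F w(m)=\hat w(m)=(2\pi)^{-d/2}\int w(x)e^{-\I m\cdot x}dx$. It depends on the modes only through the \emph{mutual intensity}
\[
\rho(k,l)=\sum_n\hat w_n(k)\ol{\hat w_n(l)},
\]
and we identify the beam with $\rho$. For one slice at depth $0$ and one mode, $I$ is the squared magnitude of the short-time Fourier transform (STFT) of the signal $t_1$ with window $w_1$.

We ask whether $I$ determines both $X$ and $\rho$. Counting variables is not encouraging, since the unknown $\rho$ alone is a function of as many variables as the data. Indeed, we show that the answer is negative for general beams. Our main finding is that a hard stop in the beam changes the answer. Behind a pinhole, every stack and every state of coherence are determined up to a translation. The same holds behind a lens aperture, under a mild coherence condition. We also prove a version for the Helmholtz equation, with no slicing and no paraxial approximation. That version assumes a hard circular aperture, a continuous mutual intensity, and a scan that includes the focal direction.

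The results are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proofs}, with three propositions deferred to the appendices. The proofs use analytic continuation, and we make no claim about stability or algorithms. Section~\ref{sec.open} lists cases that we do not settle.

\medskip
\paragraph{\textbf{Motivation.}}
Bendory, Cheng and Edidin~\cite{BCE} proved that fewer than $4N+2W$ periodic STFT magnitudes determine a generic signal in $\C^N$ and a generic unknown window in $\C^W$, up to an explicit group of ambiguities. Their aim was to identify the conditions under which ptychography has a unique solution. The STFT, however, describes a thin specimen in a perfectly coherent beam. Practical reconstructions drop both idealizations. They fit a stack of slices~\cite{CM,MHR} and a mixture of modes~\cite{TM}, and this combination underlies electron ptychography at the resolution limit set by lattice vibrations~\cite{Chen}. Each added slice or mode gives the fit more freedom. It is thus natural to ask whether the decoherence and aberrations of the beam can be traded for structure in the specimen.

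\medskip
\paragraph{\textbf{Uniqueness in ptychography.}}
For a thin specimen and a known window, uniqueness is closely tied to the zeros of the ambiguity function of the window; see~\cite{DJLT} for recent results. For an unknown coherent window there are the generic results of~\cite{BEE,BCE}, and the results of Fannjiang and Chen~\cite{FC}, which use prior information on the phase of the window. Ambiguities of mixed-state reconstructions were examined in~\cite{Li}. Hohage, Karimi and M\"uller~\cite{HKM} prove uniqueness results for holography with partially coherent light from a different kind of data, namely intensity correlations.

For thick specimens, Bangun et al.~\cite{Bangun} study the separation of slices numerically, and Wu et al.~\cite{Wu} approach uniqueness in a discrete model through a linear system for correlations of Fourier coefficients. Scattering matrices are reconstructed from scanning data in~\cite{Brown,Pelz}. For the Helmholtz equation, the scattering amplitude with its phase determines the medium~\cite{Nachman,Novikov,Ramm}. Phaseless results such as~\cite{XZZ} use known coherent incident waves. We know of no earlier theorem in the literature that recovers a multiply scattering specimen together with an unknown beam having an unrestricted number of modes.

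Several of our tools are borrowed. Separating terms by the growth of their Fresnel factors is Maretzke's idea~\cite{Maretzke}, developed for near-field holography with a known beam. The regions where only one of two interference terms survives are those of the single-sideband method~\cite{RMN}. Appendix~\ref{app.thin} starts from the identity behind Wigner deconvolution~\cite{RB}, and equation~\eqref{eq.flux} is an integrated form of the transport of intensity equation~\cite{Teague}.

\section{Main results}\label{sec.main}

The specimen and the beam can be moved together without changing the data. Explicitly, $(a,s)\in\R^d\times\R$ acts by
\begin{equation}\label{eq.action}
z_j\mapsto z_j+s,\qquad v_j\mapsto T_av_j,\qquad \rho(k,l)\mapsto e^{-\I a\cdot(k-l)+\I s(k^2-l^2)}\rho(k,l).
\end{equation}
This replaces $ST_rw_n$ by $T_aU_{-s}ST_rw_n$, so it preserves $I$. We call the resulting pair a \emph{translate} of $(X,\rho)$. Throughout, primes denote the objects attached to a second pair $(X',\rho')$.

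Our first result concerns the analogue of a window of finite length. We say that $(X,\rho)$ has a \emph{pinhole} if there is a depth $z_0<z_1$ such that all the functions $U_{z_0}w_n$ are supported in one bounded set. Neither this set nor $z_0$ is assumed known.

\begin{theorem}[Pinhole]\label{thm.pinhole}
Let $(X,\rho)$ and $(X',\rho')$ each have a pinhole. If $I=I'$ on a non-empty open subset of $\R^d\times\R^d$, then $(X',\rho')$ is a translate of $(X,\rho)$.
\end{theorem}

The theorem places no condition on the coherence of the beam, and the transmission functions may have zeros. It also gives a bound on the number of measurements for finite models.

\begin{corollary}\label{cor.count}
Fix $K$ and $M$, an $N$-dimensional complex space $\mathcal V$ of bounded compactly supported functions, and a $W$-dimensional complex space $\mathcal W$ of compactly supported $L^2$ functions. Consider the pairs with $0<z_1<\dots<z_K$, with $v_j\in\mathcal V\setminus\{0\}$, and with at most $M$ modes, all in $\mathcal W$. Let
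\[
D=K(2N+1)+\min(2MW,W^2).
\]
For almost every choice of $2D+1$ points $(m,r)$, any two such pairs with the same intensities at these points are translates of each other.
\end{corollary}

For $K=M=1$ this is at most $4N+4W+3$ measurements, the same order as in the discrete model of~\cite{BCE}.

A beam formed by a lens is limited in frequency rather than in space. We say that $\rho$ is \emph{band-limited} if its \emph{aperture} $\Omega=\{k:\rho(k,k)>0\}$ is bounded. Here we fix representatives of the $\hat w_n$ for which $\rho(k,k)=\sum_n|\hat w_n(k)|^2$ is finite everywhere.

\begin{theorem}[Aperture]\label{thm.aperture}
Let $X,X'$ be stacks and let $\rho,\rho'$ be band-limited beams. Assume that
\begin{equation}\label{eq.coherence}
\Sigma=\{(k,l):\ \rho(k,l)\ne0,\ \ 2k-l\notin\Omega,\ \ 2l-k\notin\Omega\}\quad\text{has positive measure.}
\end{equation}
Let $E\subset\R^d$ be an open set containing the closures of $\Omega$ and $\Omega'$, and let $O\subset\R^d$ be non-empty and open. If $I(m,\cdot)=I'(m,\cdot)$ on $O$ for almost every $m\in E$, then $(X',\rho')$ is a translate of $(X,\rho)$.
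\end{theorem}

\begin{remark}
Condition~\eqref{eq.coherence} is required of only one of the two beams. It holds whenever $\rho\ne0$ almost everywhere on $\Omega\times\Omega$. To see this, take $k$ and $l$ with first coordinates close to the essential infimum and supremum of the first coordinate on $\Omega$. In particular, it holds if $\rho(k,l)=g(k)\ol{g(l)}\,\Gamma(k,l)$, with any compactly supported pupil function $g$ and a real-analytic degree of coherence $\Gamma$. This covers arbitrary aberrations combined with a source of bounded or Gaussian profile and a Gaussian focal spread.
\end{remark}

Some restriction on the beam is necessary. Without one, decoherence can hide the difference between a specimen and its inverted image.

\begin{theorem}[General beams]\label{thm.counter}
Let $u\in C_c^\infty(\R^d)$ be non-negative and non-zero. Let $X$ and $X'$ be the single slices at depth $0$ with transmission functions $1-\eta u(x)$ and $1-\eta u(-x)$. For every sufficiently small $\eta>0$ there are beams $\rho,\rho'$ such that $I(\cdot,r)=I'(\cdot,r)$ almost everywhere, for all $r$.
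\end{theorem}

These two specimens are not translates unless $u$ has a centre of symmetry.

Our last result concerns the equation $(\Delta+1+V)u=0$ in $\R^3$. A \emph{medium} is a non-zero, compactly supported $V\in L^\infty(\R^3)$ satisfying the usual conditions $\Im V\ge0$ and $\Re V\ge-1$. For $k$ in the unit sphere $\Sp$, let $u_k$ be the solution for which $u_k-e^{\I k\cdot x}$ is outgoing. The scattering amplitude is
\begin{equation}\label{eq.amplitude}
A(m,k)=\frac{\I}{8\pi^2}\int e^{-\I m\cdot x}V(x)u_k(x)\,dx .
\end{equation}
A \emph{beam with a hard circular aperture} consists of a cap $\Omega=\{k\in\Sp:k_3\ge c\}$, $0<c<1$, and a continuous positive semidefinite kernel $\rho$ on $\Omega\times\Omega$ with $\rho(k,k)>0$ for all $k\in\Omega$. We extend $\rho$ by zero and write $\rho(k,l)=\sum_ng_n(k)\ol{g_n(l)}$ by Mercer's theorem. The modes are the waves $\int g_n(k)e^{\I k\cdot x}d\sigma(k)$. When the beam is displaced by $r\in\R^3$, the outgoing intensity in the direction $m\in\Sp$ is a constant multiple of
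\begin{equation}\label{eq.dataH}
I(m,r)=\sum_n\Big|g_n(m)e^{-\I m\cdot r}+\int A(m,k)g_n(k)e^{-\I k\cdot r}d\sigma(k)\Big|^2 .
\end{equation}

\begin{theorem}[Helmholtz equation]\label{thm.helmholtz}
Let $V,V'$ be media and let $\rho,\rho'$ be beams with hard circular apertures. Let $E\subset\Sp$ be an open set containing $\Omega\cup\Omega'$, and let $O\subset\R^3$ be non-empty and open. Then $I=I'$ on $E\times O$ if and only if there is $a\in\R^3$ such that
\[
V'=T_aV\qquad\text{and}\qquad\rho'(k,l)=e^{-\I a\cdot(k-l)}\rho(k,l).
\]
\end{theorem}

The three uniqueness proofs share one plan. The data split into an interference term, which is linear in the scattering amplitude $A$, and a dark-field term, which is quadratic. The interference term sees only the product $A(m,k)\rho(k,m)$, so a Hermitian function $R(m,k)$ might be moved from one factor to the other. For coherent beams, $R$ is automatically a function of $m$ times a function of $k$. For mixed beams it need not be, and this is the main difficulty. In a stack with at least two slices, double scattering forces $R$ to be an exponential. For a single slice the dark field does so. For the Helmholtz equation we use the dark field produced by the rim of the aperture.

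\section{Proofs}\label{sec.proofs}

\subsection{Preliminaries}
We use without comment that a non-zero entire function on $\C^n$ is non-zero almost everywhere on $\R^n$. An entire function has \emph{exponential type} if it is bounded by $Ce^{C|\zeta|}$ for some $C$.

\subsubsection{The scattering amplitude of a stack}
For $i<j$ put
\[
M_{ji}=U_{z_j-z_{j-1}}t_{j-1}\cdots t_{i+1}U_{z_{i+1}-z_i},\qquad b_{ji}=v_jM_{ji}v_i,
\]
so that $M_{i+1,i}=U_{z_{i+1}-z_i}$. Let $b_{jj}$ be multiplication by $v_j$. Grouping the terms of $S$ by the first and the last slice at which they scatter gives
\[
S=1+\sum_{i\le j}U_{-z_j}b_{ji}U_{z_i}.
\]
Each $b_{ji}$ is bounded on $L^2$ and begins and ends with a compactly supported multiplier. Hence, with $e_k(x)=e^{\I k\cdot x}$, the function
\[
B_{ji}(m,k)=(2\pi)^{-d}\int e^{-\I m\cdot x}(b_{ji}e_k)(x)\,dx
\]
is entire of exponential type on $\C^{2d}$. For fixed $m$ it is square integrable in $k\in\R^d$. Note that $B_{jj}(m,k)=(2\pi)^{-d/2}\hat v_j(m-k)$. Define
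\begin{equation}\label{eq.A}
\chi_{s,t}(m,k)=e^{\I sm^2-\I tk^2},\qquad A=\sum_{i\le j}B_{ji}\,\chi_{z_j,z_i},\qquad L=\sum_{i=1}^KB_{Ki}\,\chi_{z_K,z_i}.
\end{equation}
Then $\F[(S-1)w](m)=\int A(m,k)\hat w(k)\,dk$, and $L$ is the part of $A$ emitted by the last slice. The action~\eqref{eq.action} multiplies $A$ and $L$ by $e^{-\I a\cdot(m-k)}\chi_{s,s}$.

\begin{lemma}\label{lem.chirps}
The functions $\chi_{s,t}$, $(s,t)\in\R^2$, are linearly independent over the ring of entire functions of exponential type.
\end{lemma}

\begin{proof}
In one variable, a finite relation $\sum f_j(\zeta)e^{c_j\zeta^2}=0$ with distinct $c_j\in\C$ and entire $f_j$ of order at most one forces all $f_j$ to vanish~\cite[Lemma 6]{Maretzke}. Given finitely many pairs $(s,t)$, the numbers $sm^2-tk^2$ are distinct for a dense set of $(m,k)$. Restrict the relation to the lines $\zeta\mapsto(\zeta m,\zeta k)$ through these points.
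\end{proof}

\begin{lemma}\label{lem.nonzero}
Let $i<j$. If $u$ and $v$ are non-zero, bounded and compactly supported, then $vM_{ji}u\ne0$. In particular, all the $B_{ji}$ are non-zero.
\end{lemma}

\begin{proof}
Write $M=M_{ji}$. Expanding from the left and from the right gives
\[
M=U_{z_j-z_i}+\sum_{i<l<j}U_{z_j-z_l}v_lM_{li}=U_{z_j-z_i}+\sum_{i<l<j}M_{jl}v_lU_{z_l-z_i}.
\]
For $z\neq0$ the kernel of $U_z$ is a constant multiple of $e^{\I(x-y)^2/4z}$. The two expansions therefore show that $M$ and $M^*$ map compactly supported $L^2$ functions to real-analytic functions. The second also shows that $\|MT_af\|\to\|f\|$ as $|a|\to\infty$, so $M\ne0$.

Suppose $vMu=0$. For every $f\in L^2$, the analytic function $Muf$ vanishes on a set of positive measure, so $Mu=0$. Then $\bar uM^*g=0$ for all $g$, and the same argument gives $M^*g=0$ for compactly supported $g$. Thus $M=0$, a contradiction.
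\end{proof}

\subsubsection{The three parts of the data}
Expanding the square in~\eqref{eq.data} gives
\begin{equation}\label{eq.split}
I(m,r)=\rho(m,m)+2\Re H(m,r)+J(m,r),
\end{equation}
where the interference term $H$ and the dark-field term $J$ are
\begin{align}
H(m,r)&=\int A(m,k)\rho(k,m)e^{\I(m-k)\cdot r}dk,\label{eq.H}\\
J(m,r)&=\iint A(m,k)\ol{A(m,l)}\rho(k,l)e^{\I(l-k)\cdot r}dk\,dl.\label{eq.J}
\end{align}
Both integrals converge absolutely by the Cauchy--Schwarz inequality. The Riemann--Lebesgue lemma then gives
\begin{equation}\label{eq.limit}
\lim_{|r|\to\infty}I(m,r)=\rho(m,m).
\end{equation}
The functions $\F[(S-1)T_rw_n]$ are entire, and on each compact set they are bounded by a constant times $\|w_n\|$. Since $J=\sum_n|\F[(S-1)T_rw_n]|^2$, it is real-analytic in $m$.

\subsubsection{Two rigidity statements}
The first proposition, proved in Appendix~\ref{app.last}, says that a factor of exponential type cannot disguise the wave emitted by the last slice.

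\begin{proposition}\label{prop.last}
Let $X,X'$ be stacks. Suppose that $f'L'=f\chi_{s,s}L$, where $s\in\R$ and $f,f'$ are non-zero entire functions of exponential type.
\begin{enumerate}
\item We have $K'=K$ and $z_j'=z_j+s$ for all $j$.
\item If $K\ge2$, there are $a\in\R^d$ and $C\in\C^*$ such that $v_K'=C\,T_av_K$ and $v'_j=T_av_j$ for $j<K$.
\end{enumerate}
\end{proposition}

The second, proved in Appendix~\ref{app.thin}, handles a single slice.

\begin{proposition}\label{prop.thin}
Let $X=(0,v)$ and $X'=(0,v')$ be single slices. Suppose that $(X',\rho')$ has a pinhole or that $\rho'$ is band-limited. If $J=J'$ and
\begin{equation}\label{eq.thin}
\hat v(m-k)\rho(k,m)=\hat v'(m-k)\rho'(k,m)\quad\text{for almost all }(m,k),
\end{equation}
then $(X',\rho')$ is a translate of $(X,\rho)$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm.pinhole}}
Write $g_n=U_{z_0}w_n$. The functions $U_{z_i}w_n=U_{z_i-z_0}g_n$, $i\ge1$, extend to entire functions, bounded on each compact set by a constant times $\|w_n\|$. It follows that $I$ is real-analytic in $(m,r)$. Hence $I=I'$ everywhere, and $\rho(m,m)=\rho'(m,m)$ by~\eqref{eq.limit}.

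\subsubsection{Step 1. Interference between the pinhole and the last slice}
Fix $r\in\R^d$. We have
\[
\F[ST_rw_n](m)=\sum_{j=0}^Ke^{\I z_jm^2}F_{j,n}(m),
\]
where $F_{0,n}=\F[T_rg_n]$ and $F_{j,n}=\sum_{i\le j}\F[b_{ji}U_{z_i}T_rw_n]$ for $j\geq1$. These functions are entire, and $|F_{j,n}(m)|\le Ce^{C|m|}\|w_n\|$ with $C$ independent of $n$. Thus $I(\cdot,r)$ extends to the entire function
\[
\sum_{i,j=0}^Ke^{\I(z_j-z_i)m^2}\sum_nF_{j,n}(m)\ol{F_{i,n}(\bar m)},
\]
in which the inner sums have exponential type. The largest difference of depths is $z_K-z_0$, and it occurs only once. For real $m$ the corresponding term equals
\[
\int L(m,k)\rho(k,m)e^{\I(m-k)\cdot r}dk .
\]
Moreover,
\[
\rho(k,m)=\chi_{-z_0,-z_0}(m,k)f(m,k),\qquad f(m,k)=\sum_n\hat g_n(k)\ol{\hat g_n(\bar m)},
\]
and $f$ is non-zero of exponential type. Since $L\ne0$, the term does not vanish for all $(m,r)$.

The same holds for the second pair. By Lemma~\ref{lem.chirps}, we have $z_K-z_0=z'_{K'}-z_0'$, and the two extreme terms agree for all $(m,r)$. Inverting the Fourier transform in $r$ gives
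\begin{equation}\label{eq.Lrho}
L(m,k)\rho(k,m)=L'(m,k)\rho'(k,m).
\end{equation}
Equivalently, $f'L'=f\chi_{s,s}L$ with $s=z_0'-z_0$.

\subsubsection{Step 2. Recovery of the stack and the beam}
By Proposition~\ref{prop.last}, $K'=K$. After translating the two pairs we may assume $z_j'=z_j$ for all $j$ and $z_1=0$. Translations do not change either side of~\eqref{eq.Lrho}.

If $K\ge2$, a further translation gives $v_j'=v_j$ for $j<K$ and $v_K'=Cv_K$. Then $L'=CL$, so $\rho=C\rho'$ by~\eqref{eq.Lrho}. Both kernels are continuous and they agree on the diagonal, so $C=1$.

If $K=1$, then $A=L$, and~\eqref{eq.Lrho} is~\eqref{eq.thin}. It also gives $H=H'$, and therefore $J=J'$ by~\eqref{eq.split}. Proposition~\ref{prop.thin} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor.count}}
We use the following theorem of Sontag~\cite{Sontag}. Let $\Phi:P\times\Lambda\to\R$ be real-analytic, where $P\subset\R^D$ is open and $\Lambda$ is a connected open subset of a Euclidean space. Then almost every $(2D+1)$-tuple in $\Lambda$ has the property that, for all $p,p'\in P$, if $\Phi(p,\cdot)$ and $\Phi(p',\cdot)$ agree on the tuple, then they agree on $\Lambda$.

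The stack is described by $K(2N+1)$ real parameters. The beam is described either by the $2MW$ real coordinates of its modes or by a Hermitian $W\times W$ matrix. In the second case $I$ is linear in the matrix, so it is defined for all Hermitian matrices. When $S$ is fully expanded, $\F[ST_rw_n](m)$ becomes a finite sum of integrals over bounded sets, with kernels analytic in $m$, $r$ and the depths. So $I$ is jointly analytic in the parameters and $(m,r)$. Apply Sontag's theorem with $\Lambda=\R^{2d}$, and then Theorem~\ref{thm.pinhole}.\qed

\subsection{Proof of Theorem~\ref{thm.aperture}}

\subsubsection{Step 1. Separating the three parts of the data}\label{sec.separate}
By~\eqref{eq.split}--\eqref{eq.J}, the functions $I(m,\cdot)$ and $I'(m,\cdot)$ are band-limited. For almost every $m\in E$ they therefore agree for all $r$. By~\eqref{eq.limit}, $\rho(m,m)=\rho'(m,m)$ almost everywhere, so $\Omega=\Omega'$ up to a null set.

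The part of $E$ outside the closures of the apertures is open and non-empty, and there $I=J$ and $I'=J'$. By analyticity in $m$, we get $J=J'$ everywhere. Consequently $\Re H=\Re H'$. Put
\[
Z(m,k)=A(m,k)\rho(k,m)-A'(m,k)\rho'(k,m).
\]
Inverting the Fourier transform in $r$, we obtain
\begin{equation}\label{eq.sidebands}
Z(m,m-q)+\ol{Z(m,m+q)}=0\quad\text{for almost all }(m,q).
\end{equation}

\subsubsection{Step 2. Eliminating the beams}
For an entire function $F$ write $F^\dagger(m,k)=\ol{F(\bar k,\bar m)}$. For almost every $(m,k)\in\Sigma$, both $Z(m,2m-k)$ and $Z(k,2k-m)$ vanish. Hence $Z(m,k)=Z(k,m)=0$ by~\eqref{eq.sidebands}. Since $\rho$ and $\rho'$ are Hermitian, these two equations read
\[
A(m,k)\rho(k,m)=A'(m,k)\rho'(k,m),\qquad A^\dagger(m,k)\rho(k,m)=A'^\dagger(m,k)\rho'(k,m).
\]
As $\rho(k,m)\ne0$, the determinant of this system vanishes. By~\eqref{eq.coherence} it vanishes identically:
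\begin{equation}\label{eq.det}
AA'^\dagger=A'A^\dagger\quad\text{on }\C^{2d}.
\end{equation}
The beams no longer appear in this equation.

\subsubsection{Step 3. Recovery of the stack}
Since $\chi_{s,t}^\dagger=\chi_{t,s}$, we have $A^\dagger=\sum_{i\le j}B_{ji}^\dagger\chi_{z_i,z_j}$. Order the terms by the first index of $\chi$. The highest part of $A$ is $L$, whereas the highest part of $A^\dagger$ is the single term $B_{KK}^\dagger\chi_{z_K,z_K}$. By Lemma~\ref{lem.chirps}, the highest parts of the two sides of~\eqref{eq.det} agree:
\[
L\,B'^\dagger_{K'K'}\,\chi_{z'_{K'},z'_{K'}}=L'\,B^\dagger_{KK}\,\chi_{z_K,z_K}.
\]
Proposition~\ref{prop.last} applies. Thus $K'=K$, and after translations we may assume $z_j'=z_j$ and $z_1=0$. Translations preserve all the hypotheses, so~\eqref{eq.sidebands} and~\eqref{eq.det} remain valid.

Suppose $K\ge2$. We may also assume $v_j'=v_j$ for $j<K$ and $v_K'=Cv_K$. Writing $A=A_0+L$, we have $A'=A_0+CL$, and~\eqref{eq.det} becomes
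\[
(\bar C-1)A_0L^\dagger+(1-C)LA_0^\dagger+(\bar C-C)LL^\dagger=0 .
\]
In the last two products every first index is at least $z_1+z_K>2z_1$. The part of the first product with first index $2z_1$ is $(\bar C-1)B_{11}B_{K1}^\dagger\chi_{2z_1,z_1+z_K}$. By Lemmas~\ref{lem.chirps} and~\ref{lem.nonzero}, $C=1$, so $X'=X$.

Put $R=1$ if $K\ge2$, and $R=\hat v_1'/\hat v_1$ if $K=1$. In both cases $A'(m,k)=R(m-k)A(m,k)$, and~\eqref{eq.det} gives $R(-q)=\ol{R(q)}$ for almost all real $q$.

\subsubsection{Step 4. Recovery of the beam}
The kernel $\delta(k,m)=\rho(k,m)-R(m-k)\rho'(k,m)$ is Hermitian and has bounded support. Also $Z(m,k)=A(m,k)\delta(k,m)$. Since $A\ne0$ almost everywhere,~\eqref{eq.sidebands} shows that, for almost all $(m,q)$,
\[
\delta(m-q,m)=0\iff\delta(m,m+q)=0 .
\]
For almost all $(m,q)$ this holds at $(m+nq,q)$ for every integer $n$. For large $n$ the point $m+nq$ lies outside the apertures. Therefore $\delta=0$ almost everywhere. If $K\ge2$, this says $\rho'=\rho$. If $K=1$, it is~\eqref{eq.thin}, and Proposition~\ref{prop.thin} completes the proof.\qed

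\subsection{Proof of Theorem~\ref{thm.counter}}
We build each specimen into the beam that illuminates the other. Let $t(x)=1-\eta u(x)$ and $t'(x)=t(-x)$. Let $b$ be the convolution kernel of $\mathcal B=(1-\Delta)^{-d}$; it is real, even, continuous, bounded and integrable. Let $\omega(s)=(1+\varepsilon^2|s|^2)^{-d}$, where $0<\varepsilon\le1$ is chosen below. Define
\[
P(x',x)=b(x'-x)\int\omega(s)\big[1-t'(s-x)\,t'(s-x')\big]ds,
\]
and define $P'$ by the same formula with $t$ in place of $t'$.

\subsubsection{Step 1. The kernels define beams}
Put $f=\omega*u$ and $u_s=T_su$. The operator with kernel $P/\eta$ is
\[
f\mathcal B+\mathcal Bf-\eta\int\omega(s)\,u_s\mathcal Bu_s\,ds .
\]
In this step the constants $C$ depend only on $d$ and $u$. For $1\le|\alpha|\le d$ we have $|\partial^\alpha\omega|\le C\varepsilon\omega$, and hence $|\partial^\alpha f|\le C\varepsilon f$. Also $\omega(s)\le Cf(x)$ whenever $x\in\operatorname{supp}u_s$.

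Write $\xi\in L^2$ as $\xi=(1-\Delta)^dg$, and put $G=\sum_{|\alpha|\le d}|\partial^\alpha g|^2$. There are integers $c_\alpha\ge1$ such that $\langle\psi,\xi\rangle=\sum_{|\alpha|\le d}c_\alpha\langle\partial^\alpha\psi,\partial^\alpha g\rangle$ for all $\psi\in H^d$. Taking $\psi=fg$ and using the Leibniz rule, we get
\[
\langle(f\mathcal B+\mathcal Bf)\xi,\xi\rangle=2\Re\langle fg,\xi\rangle\ge(2-C\varepsilon)\int fG .
\]
The same formula and duality give
\[
\langle u_s\mathcal Bu_s\xi,\xi\rangle=\|u_s\xi\|_{H^{-d}}^2\le C\int_{\operatorname{supp}u_s}G .
\]
The integral of this bound against $\omega(s)\,ds$ is at most $C\int fG$. So $P$ is positive semidefinite when $\varepsilon$ and $\eta$ are small. It is continuous and non-zero, and its diagonal is integrable. By Mercer's theorem, $P(x',x)=\sum_nw_n(x')\ol{w_n(x)}$ with $0<\sum_n\|w_n\|^2<\infty$. These modes define $\rho$. In the same way $P'$ defines $\rho'$.

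\subsubsection{Step 2. The data agree}
Put $h_y(x)=t(x+y)t(x)-1$, and define $h'_y$ from $t'$ in the same way. Both have compact support. Then
\begin{align*}
\int I(m,r)e^{\I m\cdot y}dm&=\int\big(1+h_y(x)\big)P(x+y-r,x-r)\,dx\\
&=-b(y)\Big[\int\omega\int h'_y+\int\omega(s)\,(h_y*h_y')(s+r-y)\,ds\Big].
\end{align*}
The autocorrelation of $u$ is even, so $\int h_y=\int h_y'$. The last expression is thus unchanged when $t$ and $t'$ are exchanged.\qed

\subsection{Proof of Theorem~\ref{thm.helmholtz}}
Replacing $V$ by $T_aV$ multiplies $A$ by $e^{-\I a\cdot(m-k)}$, which proves the ``if'' part. For the converse we need the following facts, proved in Appendix~\ref{app.medium}.

\begin{proposition}\label{prop.medium}
Let $V,V'$ be media.
\begin{enumerate}
\item The amplitude $A$ is real-analytic on $\Sp\times\Sp$, and $A(k,k)\ne0$ for all but finitely many $k\in\Sp$.
\item Let $\mathcal U\subset\Sp$ be non-empty and open, and suppose $A$ has no zeros on $\mathcal U\times\mathcal U$. If $A'(m,k)=A(m,k)\lambda(k)/\lambda(m)$ on $\mathcal U\times\mathcal U$ for some function $\lambda$ of modulus one, then $V'=T_aV$ for some $a\in\R^3$.
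\end{enumerate}
\end{proposition}

We will show that $A'/A$ has the form required in (2) near a point on the rim of the aperture.

\subsubsection{Step 1. The interference term}
Formulas~\eqref{eq.split}--\eqref{eq.J} hold for~\eqref{eq.dataH}, with $d\sigma$ in place of Lebesgue measure. So does~\eqref{eq.limit}, with the limit taken in the plane $r_3=0$. The argument of Section~\ref{sec.separate} shows that $\rho(m,m)=\rho'(m,m)$, that $\Omega=\Omega'$, and that $J=J'$ and $\Re H=\Re H'$ on $\Sp\times\R^3$.

As a function of $r$, $H-H'$ has its spectrum on the sphere $m-\Sp$, and its conjugate has its spectrum on $\Sp-m$. These spheres meet only at the origin, and the spectral measures have no atoms. Hence $H=H'$, that is,
\begin{equation}\label{eq.Arho}
A(m,k)\rho(k,m)=A'(m,k)\rho'(k,m),\qquad m,k\in\Omega .
\end{equation}

Let $\vartheta$ and $\phi$ denote the polar angle and the azimuth, so that $\Omega=\{\vartheta\le\vartheta_0\}$ with $\cos\vartheta_0=c$. By Proposition~\ref{prop.medium}(1), there is a rim point $k$ with $A(k,k)\ne0$; call its azimuth $\phi_0$. Let
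\[
\mathcal U=\{\vartheta_0-\delta<\vartheta\le\vartheta_0,\ |\phi-\phi_0|<\delta\}\subset\Omega .
\]
For small $\delta$, none of $A,A',\rho,\rho'$ vanishes on $\mathcal U\times\mathcal U$. There we put
\[
R(m,k)=\frac{A'(m,k)}{A(m,k)}=\frac{\rho(k,m)}{\rho'(k,m)} .
\]
The first expression shows that $R$ is real-analytic. The second shows that $R(k,m)=\ol{R(m,k)}$ and $R(k,k)=1$. We shrink $\delta$ so that $|R-1|<1/2$.

\subsubsection{Step 2. The dark-field term}
Put
\[
G_m(k,l)=A(m,k)\ol{A(m,l)}\rho(k,l)-A'(m,k)\ol{A'(m,l)}\rho'(k,l).
\]
This function is continuous on $\Omega\times\Omega$ and zero elsewhere. For $m,k,l\in\mathcal U$,
\begin{equation}\label{eq.G}
G_m(k,l)=A(m,k)\ol{A(m,l)}\rho(k,l)\Big[1-\frac{R(m,k)R(l,m)}{R(l,k)}\Big].
\end{equation}
Since $J=J'$, the image of the measure $G_m\,d\sigma\,d\sigma$ under $(k,l)\mapsto l-k$ is zero.

A pair with $l\ne\pm k$ can be written uniquely as
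\[
k=p\cos\tau-e\sin\tau,\qquad l=p\cos\tau+e\sin\tau,
\]
with $p,e$ orthonormal and $0<\tau<\pi/2$. By rotation invariance, $d\sigma\,d\sigma$ is a constant multiple of $\sin2\tau\,d\tau\,d\sigma(e)\,dp$, where $dp$ is arc length on the great circle $\Sp\cap e^\perp$. The difference $l-k=2e\sin\tau$ determines $(\tau,e)$. Hence
\begin{equation}\label{eq.arcs}
\int_{\Gamma(\tau,e)}G_m(k,l)\,dp=0,\qquad\Gamma(\tau,e)=\{p\in\Sp\cap e^\perp:\ p_3\cos\tau\ge c+|e_3|\sin\tau\},
\end{equation}
for almost all $(\tau,e)$. Here $e_3$ is the third coordinate of $e$, and $\Gamma(\tau,e)$ is the arc on which both $k$ and $l$ lie in $\Omega$. The integral is continuous in $(\tau,e)$, so~\eqref{eq.arcs} holds for all $(\tau,e)$.

We will use the vectors
\[
e(\vartheta,\psi)=(-\cos\vartheta\cos\psi,\,-\cos\vartheta\sin\psi,\,\sin\vartheta).
\]
The highest point of the great circle orthogonal to $e(\vartheta,\psi)$ has polar angle $\vartheta$ and azimuth $\psi$. At arc length $x$ from that point, the inequality in~\eqref{eq.arcs} reads
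\[
\cos x\cos\vartheta\cos\tau-\sin\vartheta\sin\tau\ge\cos\vartheta_0 .
\]
Thus, for $0\le\tau<\vartheta_0$ and $\vartheta$ slightly less than $\vartheta_0-\tau$, the arc has positive length. It shrinks to a point as $\vartheta\uparrow\vartheta_0-\tau$.

\subsubsection{Step 3. Reduction to the rim}
For $l\in\mathcal U$, let $\tilde l$ be the rim point with the same azimuth. Divide~\eqref{eq.arcs} by the length of the arc and let the arc shrink as above. In the limit $k$ lies on the rim, and $l$ has polar angle $\vartheta_0-2\tau$ and the same azimuth. Therefore $G_m(\tilde l,l)=0$ for all $l\in\mathcal U$, the case $l=\tilde l$ following by continuity. By~\eqref{eq.G},
\begin{equation}\label{eq.rim}
R(m,\tilde l)R(l,m)=R(l,\tilde l),\qquad l,m\in\mathcal U .
\end{equation}
Taking $l=\tilde l$ gives $|R(m,\tilde l)|=1$ for all $m\in\mathcal U$. Then~\eqref{eq.rim} gives $|R|=1$ on $\mathcal U\times\mathcal U$.

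Write $R=e^{\I\theta}$ with $|\theta|<\pi/3$. The function $\theta$ is real-analytic and antisymmetric, and~\eqref{eq.rim} says that $\theta(l,m)=\theta(l,\tilde l)+\theta(\tilde l,m)$. Applying this identity again to $\theta(m,\tilde l)$, we find
\begin{equation}\label{eq.theta}
\theta(l,m)=\alpha(l)-\alpha(m)+\beta(\phi_l,\phi_m).
\end{equation}
Here $\phi_l$ is the azimuth of $l$, $\alpha(l)=\theta(l,\tilde l)$, and $\beta(\phi_l,\phi_m)=\theta(\tilde l,\tilde m)$. The function $\beta$ is real-analytic and antisymmetric.

\subsubsection{Step 4. The phase along the rim}
By~\eqref{eq.theta}, the bracket in~\eqref{eq.G} equals $1-e^{\I\Theta}$, where
\[
\Theta=\beta(\phi_m,\phi_k)+\beta(\phi_k,\phi_l)+\beta(\phi_l,\phi_m).
\]
Put $\gamma(\psi,\phi)=\partial_2\beta(\psi,\phi)-\partial_2\beta(\phi,\phi)$. At $\tau=0$ we have $\Theta=0$ and
\[
\partial_\tau\Theta=-2\gamma(\phi_m,\phi_p)\;e\cdot\nabla\phi(p).
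\]
Fix $e$ such that $\Gamma(0,e)$ has positive length and lies in $\mathcal U$. As $\tau\downarrow0$, the arcs $\Gamma(\tau,e)$ increase to the interior of $\Gamma(0,e)$, and the points $k,l$ eventually lie in $\mathcal U$. Dividing~\eqref{eq.arcs} by $\tau$ and using bounded convergence gives
\begin{equation}\label{eq.flux}
\int_{\Gamma(0,e)}|A(m,p)|^2\,\gamma(\phi_m,\phi_p)\,\big(e\cdot\nabla\phi(p)\big)\,\rho(p,p)\,dp=0,\qquad m\in\mathcal U .
\end{equation}

We claim that $\kappa=\partial_1\gamma=\partial_1\partial_2\beta$ vanishes. If not, write $\kappa(\psi,\phi)=(\phi-\psi)^j\kappa_0(\psi,\phi)$, where $\kappa_0$ is analytic and $\kappa_0(\psi_0,\psi_0)\ne0$ for some $\psi_0$. Since $\kappa$ is antisymmetric, $j$ is odd. Since $\gamma$ vanishes on the diagonal, $\gamma(\psi,\phi)=O(|\phi-\psi|^{j+1})$.

Let $m$ move along the rim, and differentiate~\eqref{eq.flux} with respect to $\phi_m$ at $\phi_m=\psi_0$. This replaces $|A(m,p)|^2\gamma(\phi_m,\phi_p)$ by
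\[
(\phi_p-\psi_0)^j\Big(|A(m,p)|^2\kappa_0(\psi_0,\phi_p)+O(|\phi_p-\psi_0|)\Big).
\]
Take $e=e(\vartheta,\psi_0)$ with $\vartheta$ slightly less than $\vartheta_0$. The arc is then short, and the factor in large parentheses has a constant sign on it. Moreover,
\[
e\cdot\nabla\phi(p)=\frac{\cos\vartheta\,\sin(\phi_p-\psi_0)}{\sin\vartheta_p}
\]
has the sign of $\phi_p-\psi_0$, where $\vartheta_p$ is the polar angle of $p$. As $j$ is odd and $\rho(p,p)>0$, the differentiated integrand has one sign and vanishes only at the midpoint of the arc. Its integral cannot be zero. This proves the claim.

Since $\beta$ is antisymmetric and $\partial_1\partial_2\beta=0$, we have $\beta(\psi,\phi)=\beta(\psi,\phi_0)-\beta(\phi,\phi_0)$. By~\eqref{eq.theta}, $R(m,k)=\lambda(k)/\lambda(m)$ with $|\lambda|=1$. Proposition~\ref{prop.medium}(2), applied to the interior of $\mathcal U$, gives $V'=T_aV$. Hence $A'=e^{-\I a\cdot(m-k)}A$. The amplitude $A$ is non-zero on a dense set, so~\eqref{eq.Arho} gives $\rho'(k,m)=e^{-\I a\cdot(k-m)}\rho(k,m)$.\qed

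\section{Planar scans and extended specimens}\label{sec.open}
Theorem~\ref{thm.helmholtz} uses the focal direction twice: to separate $H$ from its conjugate, and to reduce the dark-field identity to integrals over arcs. We do not know whether a planar scan suffices for the beams allowed there. We also do not know whether condition~\eqref{eq.coherence} can be removed from Theorem~\ref{thm.aperture}.

All our uniqueness theorems use the compact support of the specimen. It makes the amplitude entire, and it lets the beam be observed in vacuum through~\eqref{eq.limit}. They therefore say nothing about infinite crystals, or about the periodic setting of~\cite{BCE}. In that finite setting, the numbers of slices and modes that can be recovered are limited by the number of measurements, and finding the exact limits is a natural next problem.

\appendix

\section{Proof of Proposition~\ref{prop.last}}\label{app.last}

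We first solve a functional equation.

\begin{lemma}\label{lem.exp}
Let $u,u',v,v'$ be non-zero, bounded and compactly supported. Put $R=\hat v'/\hat v$ and $R_1=\hat u'/\hat u$. If $R(p+q)=R(p)R_1(q)$ for almost all $p,q\in\R^d$, then $u'=T_au$ and $v'=C\,T_av$ for some $a\in\R^d$ and $C\in\C^*$.
\end{lemma}

\begin{proof}
The equation holds as an identity of meromorphic functions. Its logarithmic derivative in $p$ shows that $\nabla R/R$ is invariant under translations, so it is a constant $\alpha\in\C^d$. Thus $R(p)=Ce^{\alpha\cdot p}$ and $R_1(q)=e^{\alpha\cdot q}$.

Suppose $\Re\alpha\ne0$. Since $\hat u'$ is bounded on $\R^d$, the function $\hat u=e^{-\alpha\cdot q}\hat u'$ decays exponentially at one end of every real line parallel to $\Re\alpha$. On some such line $\hat u$ restricts to a non-zero function $F$ of exponential type which is bounded on $\R$. Every such function satisfies $\int_\R(1+x^2)^{-1}\log|F(x)|\,dx>-\infty$, which rules out exponential decay. Hence $\alpha=-\I a$ with $a\in\R^d$.
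\end{proof}

The hypothesis of the proposition reads
\[
\sum_{i=1}^{K'}f'B'_{K'i}\,\chi_{z'_{K'},z_i'}=\sum_{i=1}^KfB_{Ki}\,\chi_{z_K+s,z_i+s}.
\]
By Lemma~\ref{lem.nonzero}, all the coefficients are non-zero. Lemma~\ref{lem.chirps} now gives (1), together with $f'B_{Ki}'=fB_{Ki}$ for all $i$. The case $i=K$ shows that $f/f'=R(m-k)$, where $R=\hat v_K'/\hat v_K$. Therefore
\begin{equation}\label{eq.rows}
B'_{Ki}(m,k)=R(m-k)B_{Ki}(m,k),\qquad i=1,\dots,K .
\end{equation}

Let $K\ge2$ and $h=z_K-z_{K-1}$. Since $b_{K,K-1}=v_KU_hv_{K-1}$, for real $k$ and $q$ we have
\[
B_{K,K-1}(k+q,k)=(2\pi)^{-d}e^{-\I hk^2}\int\hat v_K(q-p)\hat v_{K-1}(p)\,e^{-\I hp^2}e^{-2\I hk\cdot p}\,dp .
\]
For fixed $q$, the integral is the Fourier transform, evaluated at $2hk$, of a continuous integrable function of $p$. So~\eqref{eq.rows} with $i=K-1$ gives
\[
\hat v'_K(q-p)\hat v'_{K-1}(p)=R(q)\,\hat v_K(q-p)\hat v_{K-1}(p)
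\]
for all $p$ and almost all $q$. By Lemma~\ref{lem.exp}, $v_K'=C\,T_av_K$ and $v'_{K-1}=T_av_{K-1}$.

Replace $X$ by its translate by $(a,s)$. Then $v_K'=Cv_K$, and~\eqref{eq.rows} becomes $b'_{Ki}=Cb_{Ki}$. Suppose that $i<K$ and that $v_j'=v_j$ for $i<j<K$. Then $M'_{Ki}=M_{Ki}$, and hence $v_KM_{Ki}(v_i'-v_i)=0$. Lemma~\ref{lem.nonzero} gives $v_i'=v_i$. Descending induction on $i$ proves (2).\qed

\section{Proof of Proposition~\ref{prop.thin}}\label{app.thin}

For $q\in\R^d$ put
\[
\rho_q(k)=\rho(k,k+q),\qquad c_q(p)=\hat v(p)\ol{\hat v(p-q)} .
\]
The map $q\mapsto\rho_q$ is continuous into $L^1$, and $q\mapsto c_q$ is continuous into $L^1\cap L^\infty$. Formula~\eqref{eq.J} becomes
\[
J(m,r)=(2\pi)^{-d}\int(c_q*\rho_q)(m)\,e^{\I q\cdot r}dq .
\]
Thus $J=J'$ gives $c_q*\rho_q=c_q'*\rho'_q$ for all $q$. Equation~\eqref{eq.thin} gives $\hat v(q)\rho_q=\hat v'(q)\rho'_q$ for all $q$. Together they yield
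\[
\big(\hat v'(q)c_q-\hat v(q)c_q'\big)*\rho_q'=0 .
\]
Taking Fourier transforms, we get $\Phi(y,q)\Psi(y,q)=0$ for all $y,q\in\R^d$, where
\begin{align*}
\Phi(y,q)&=\hat v'(q)\int v(x+y)\ol{v(x)}e^{-\I q\cdot x}dx-\hat v(q)\int v'(x+y)\ol{v'(x)}e^{-\I q\cdot x}dx,\\
\Psi(y,q)&=\int\rho'_q(k)e^{\I k\cdot y}dk .
\end{align*}
Both functions are continuous, and $\Phi$ is entire in $q$.

We claim that $\Psi(y,\cdot)$ is not identically zero for a dense set of $y$. If $\rho'$ is band-limited, then $\Psi(y,0)$ is real-analytic in $y$ and positive at $y=0$, and the claim follows. If there is a pinhole at depth $z_0'<0$, put $g_n'=U_{z_0'}w_n'$. Then
\[
\Psi(2z_0'q,q)=e^{-\I z_0'q^2}\int\sum_n|g_n'(x)|^2e^{\I q\cdot x}dx .
\]
This is real-analytic in $q$ and positive at $q=0$. As $z_0'\ne0$, the claim follows again.

For each $y$ in this dense set, $\Phi(y,\cdot)$ vanishes on an open set and hence identically. By continuity $\Phi=0$, that is, $\hat v'(q)c_q=\hat v(q)c_q'$. With $R=\hat v'/\hat v$ this says
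\[
R(q)=R(p)\ol{R(p-q)}=R(p)R_1(q-p),\qquad R_1=\F[\ol{v'}]/\F[\ol v].
\]
Lemma~\ref{lem.exp}, applied with $u=\ol v$ and $u'=\ol{v'}$, gives $v'=T_av$. Then~\eqref{eq.thin} gives $\rho'(k,m)=e^{-\I a\cdot(k-m)}\rho(k,m)$ almost everywhere.\qed

\section{Proof of Proposition~\ref{prop.medium}}\label{app.medium}

Let $\mathbb B$ be a ball of radius $b$ containing the support of $V$, and let $\mathcal G$ be convolution with $e^{\I|x|}/(4\pi|x|)$. We use four standard facts; see~\cite{CK} and~\cite[Chapter 6]{Kirsch}.
\begin{enumerate}
\item[(a)] The operator $1-\mathcal GV$ is invertible on $L^2(\mathbb B)$, and $u_k=e_k+\mathcal GVu_k$.
\item[(b)] (Rellich's lemma.) If $f\in L^2(\mathbb B)$ and $\hat f=0$ on $\Sp$, then $\mathcal Gf$ vanishes outside $\mathbb B$.
\item[(c)] (Optical theorem.) For $k\in\Sp$ we have $\int|A(m,k)|^2d\sigma(m)\le-2\Re A(k,k)$.
\item[(d)] Two media with the same amplitude on $\Sp\times\Sp$ are equal~\cite{Nachman,Novikov,Ramm}.
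\end{enumerate}

By (a), $u_k$ is defined for all $k\in\C^3$, and~\eqref{eq.amplitude} is entire of exponential type. We restrict it to $Q\times Q$, where $Q=\{k\in\C^3:k\cdot k=1\}$. The quadric $Q$ is a simply connected complex surface. A holomorphic function on $Q$ that vanishes on a non-empty open subset of $\Sp$ is zero.

\begin{lemma}\label{lem.discrete}
The analytic set $\mathcal N=\{k\in Q:A(m,k)=0\text{ for all }m\in\Sp\}$ is discrete.
\end{lemma}

\begin{proof}
For $k\in Q$ put $\psi_k=e^{-\I k\cdot x}u_k-1$. Then
\begin{equation}\label{eq.cgo}
(\Delta+2\I k\cdot\nabla)\psi_k=-V(1+\psi_k).
\end{equation}
If $k\in\mathcal N$, then by (b) the function $\psi_k$ lies in $H^2(\R^3)$ and vanishes outside $\mathbb B$. We apply the usual estimate for complex geometrical optics solutions (compare~\cite{SU}). The symbol of the operator in~\eqref{eq.cgo} has imaginary part $-2\Im k\cdot\xi$. The Poincar\'e inequality and Plancherel's theorem therefore give
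\[
|\Im k|\,\|\psi_k\|_2\le2b\,\|\Im k\cdot\nabla\psi_k\|_2\le b\big(\|V\|_2+\|V\|_\infty\|\psi_k\|_2\big).
\]
On $Q$ we have $|k|^2=1+2|\Im k|^2$. Hence $\|\psi_k\|_2\to0$ as $|k|\to\infty$ in $\mathcal N$.

Suppose that $\mathcal N$ has an irreducible component $\mathcal Z$ of positive dimension. It is closed and unbounded in $\C^3$. For $f\in L^2(\mathbb B)$, the function $k\mapsto\int_{\mathbb B}\psi_kf$ is holomorphic on $\mathcal Z$ and tends to zero at infinity. By the maximum principle it vanishes. So $\psi_k=0$ for $k\in\mathcal Z$, and~\eqref{eq.cgo} gives $V=0$, a contradiction.
\end{proof}

The set $\mathcal N\cap\Sp$ is therefore finite, and part (1) follows from (c).

For part (2), fix $m_0\in\mathcal U$ and normalize $\lambda(m_0)=1$. Then $\lambda=A'(m_0,\cdot)/A(m_0,\cdot)$ extends to a meromorphic function on $Q$, and
\[
\lambda(m)A'(m,\cdot)=\lambda\,A(m,\cdot)\quad\text{on }Q,\qquad m\in\mathcal U .
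\]
If $\lambda$ vanished along a curve, then $A'(m,\cdot)$ would vanish on that curve for all $m\in\mathcal U$, and so for all $m\in\Sp$. This contradicts Lemma~\ref{lem.discrete} for $V'$. Likewise, a curve of poles contradicts the lemma for $V$. Thus $\lambda$ is holomorphic and has no zeros, and $\lambda=e^h$ with $h$ holomorphic on $Q$.

Consider a complex line in $Q$ on which $A(m_0,\cdot)$ is not identically zero. On this line $e^h$ is a quotient of functions of exponential type, so it has order at most one. By Hadamard's theorem, $h$ is affine on the line. Since $SO(3,\C)$ acts transitively on $Q$, every line in $Q$ is a limit of such lines. Hence $h$ is affine on all lines in $Q$.

This property is preserved by rotations and by averaging over $SO(3)$ against a character. It therefore passes to the spherical harmonic components of $h|_{\Sp}$, extended to $Q$ as polynomials. The spherical harmonics of degree $n$ with this property form an invariant subspace of an irreducible representation of $SO(3)$. For $n\ge2$ the subspace does not contain $(k_1+\I k_2)^n$, which equals $(2\zeta)^n$ on the line $(\zeta,-\I\zeta,1)$. So the subspace is zero for $n\geq 2$, and $h(k)=h_0+\alpha\cdot k$ with $\alpha\in\C^3$.

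Finally, $\Re h=0$ on $\mathcal U$, which lies in no plane. Hence $\alpha=\I a$ with $a\in\R^3$. Then $A'=e^{-\I a\cdot(m-k)}A$ on $\mathcal U\times\mathcal U$, and by analyticity on $\Sp\times\Sp$. This is the amplitude of $T_aV$, so $V'=T_aV$ by (d).\qed

\end{document}
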